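# A DIFFERENCE-OF-SQUARES PROOF OF THE CONVERGENCE THEOREM FOR ORTHOGONALIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss showed that an orthogonalization method for $Ax=b$ with auxiliary matrices $Z_k$ minimizes the residual and the error, in the associated norms, up to the factor $\sqrt{1+\rho^2(R)/\mu_m^2}$, provided that $Z_kA^{-1}$ is positive real. Here $\rho(R)$ is the spectral radius of the skew-symmetric part of $Z_kA^{-1}$, and $\mu_m$ is the smallest eigenvalue of its symmetric part. We prove this theorem, with the same hypotheses and the same constant, by expanding one product and bounding one scalar quadratic. No lemma, no weighted operator norm, no weighted Cauchy–Schwarz inequality and no inverse of the symmetric part is needed.

**Key words.** orthogonalization methods, convergence, linear systems, Krylov methods, Céa's lemma.

**AMS subject classification.** 65F10

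**Contents.** 1. Background. 2. Orthogonalization methods. 3. Convergence properties. 4. Conclusion.

## 1. Background.

Consider a linear system

$$Ax=b \tag{1}$$

with a non-singular matrix $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. An iterate $x_k$ has the residual $r_k=Ax_k-b$ and the error $e_k=x_k-x$, so that $r_k=Ae_k$.

**1.1. Notation.** The Euclidean norm is written $\|y\|$. For $B\in\mathbb R^{n\times n}$ put

$$M=\tfrac12(B+B^T),\qquad R=\tfrac12(B-B^T),\qquad \|y\|_B^2=y^TBy=y^TMy.$$

The matrix $B$ is *positive real* if $M$ is positive definite, and then $\|\cdot\|_B$ is a norm. Let $\mu_m$ be the smallest eigenvalue of $M$ and $\rho(R)$ the spectral radius of $R$. The only estimates we take from matrix theory are

$$\|y\|_B^2\ge\mu_m\|y\|^2,\qquad |y^TRz|\le\rho(R)\,\|y\|\,\|z\|. \tag{2}$$

The first is the Rayleigh quotient bound. The second holds because $R$ is normal, so its Euclidean norm equals its spectral radius.

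**1.2. Earlier proofs.** Our subject is the main convergence result of Weiss [11, Theorem 4], which extends his work on generalized cg methods [9] and conjugate Krylov subspace methods [10]. His proof has the pattern of Céa's lemma [3]: orthogonality replaces one factor of the squared residual norm by a competing residual, and continuity of the bilinear form is then applied. The continuity constant is estimated in a separate lemma [11, Lemma 3], which bounds $I+M^{-1}R$ in the operator norm induced by $M$.

In finite element analysis it is common to estimate the symmetric and skew-symmetric parts separately; see Chamoin and Legoll [4, Section 10.1.1]. This avoids the lemma, but together with (2) it gives only the larger factor $1+\rho(R)/\mu_m$. Xu and Zikatanov [12] identify the quasi-optimality constant with the norm of an oblique projection, and Carstensen [2] gives a direct derivation of the best constant. The usual bound for that norm again involves the continuity constant.

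Spillane [7] obtains GMRES estimates containing a factor of the related form $1+\rho^2(M^{-1}R)$. The near-optimality theorems of Chen and Meurant [5] and of Higgins, Reed and Szyld [6] are of another kind: they compare the best iterate up to step $k$ with a minimal residual iterate, with the factor $\sqrt{k+1}$.

Two familiar ideas appear in our proof. Perturbed Pythagorean relations are a standard tool for non-symmetric problems; see, e.g., [1, Lemma 5.4]. Absorbing a mixed term by Young's inequality is equally standard, and Vogt and Voigt [8, Proposition 3.1] use it for an extension of Céa's lemma. The contribution here is the identity (10) below, arranged so that a single absorption gives exactly Weiss's constant. We are not aware of an earlier proof of his theorem along these lines.

## 2. Orthogonalization methods.

The following notion is due to Weiss [11, Definition 1].

DEFINITION 1. *In step $k\ge1$, let a vector $\tilde x_k\in\mathbb R^n$, directions $q_{k-1,k},\dots,q_{k-\sigma_k,k}\in\mathbb R^n$ and a non-singular matrix $Z_k\in\mathbb R^{n\times n}$ be given. An iteration is an orthogonalization method if its iterates satisfy*

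$$x_k\in\tilde x_k+\operatorname{span}(q_{k-\sigma_k,k},\dots,q_{k-1,k}), \tag{3}$$

$$r_k^TZ_kq_{k-i,k}=0\qquad\text{for } i=1,\dots,\sigma_k. \tag{4}$$

No restriction is placed on $\sigma_k$ or $\tilde x_k$, and the directions may be linearly dependent. Exact, restarted, truncated and combined methods are therefore all included. We write $\tilde r_k=A\tilde x_k-b$ and $\tilde e_k=\tilde x_k-x$.

## 3. Convergence properties.

THEOREM 2 (Weiss). *Let $x_k$ be an iterate of an orthogonalization method, and suppose that $B=Z_kA^{-1}$ is positive real. With $R$ and $\mu_m$ as in Section 1.1,*

$$\|r_k\|_{Z_kA^{-1}}\le\sqrt{1+\frac{\rho^2(R)}{\mu_m^2}}\ \min_{\eta_1,\dots,\eta_{\sigma_k}}\Big\|\tilde r_k+\sum_{i=1}^{\sigma_k}\eta_iAq_{k-i,k}\Big\|_{Z_kA^{-1}}, \tag{5}$$

$$\|e_k\|_{A^TZ_k}\le\sqrt{1+\frac{\rho^2(R)}{\mu_m^2}}\ \min_{\eta_1,\dots,\eta_{\sigma_k}}\Big\|\tilde e_k+\sum_{i=1}^{\sigma_k}\eta_iq_{k-i,k}\Big\|_{A^TZ_k}. \tag{6}$$

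*If $B$ is also symmetric, then*

$$\|r_k\|_{Z_kA^{-1}}=\min_{\eta_1,\dots,\eta_{\sigma_k}}\Big\|\tilde r_k+\sum_{i=1}^{\sigma_k}\eta_iAq_{k-i,k}\Big\|_{Z_kA^{-1}}, \tag{7}$$

$$\|e_k\|_{A^TZ_k}=\min_{\eta_1,\dots,\eta_{\sigma_k}}\Big\|\tilde e_k+\sum_{i=1}^{\sigma_k}\eta_iq_{k-i,k}\Big\|_{A^TZ_k}. \tag{8}$$

*Proof.* For arbitrary $\eta_i$ put

$$s=\tilde r_k+\sum_{i=1}^{\sigma_k}\eta_iAq_{k-i,k},\qquad w=s-r_k. \tag{9}$$

By (3), $w$ is a linear combination of the $Aq_{k-i,k}$, so $r_k^TBw=0$ by (4). Hence the second factor $r_k=s-w$ in $r_k^TBr_k$ may be replaced by $s+w$:

$$\|r_k\|_B^2=(s-w)^TB(s+w)=\|s\|_B^2+2s^TRw-\|w\|_B^2. \tag{10}$$

By (2) and the scalar inequality $2at-\mu_mt^2\le a^2/\mu_m$, which is $(a-\mu_mt)^2\ge0$,

$$\|r_k\|_B^2-\|s\|_B^2\ \le\ 2\rho(R)\|s\|\,\|w\|-\mu_m\|w\|^2\ \le\ \frac{\rho^2(R)}{\mu_m}\|s\|^2\ \le\ \frac{\rho^2(R)}{\mu_m^2}\|s\|_B^2. \tag{11}$$

This proves (5). If $R=0$, then (7) follows because $r_k$ is itself one of the vectors $s$. Since $\|Ay\|_B^2=y^TA^TZ_ky$ for every $y$, (6) and (8) are the same statements as (5) and (7). $\square$

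The rest of this section comments on the proof and is not needed for it.

**3.1. Comparison with the continuity argument.** The shortest earlier route to (5) known to us is Weiss's. It can be shortened further by carrying out the computation of his lemma for the single vector $s$, which removes the operator norm. It then reads

$$\begin{aligned}
\|r_k\|_M^2&=r_k^TBs=r_k^TM(s+M^{-1}Rs)\le\|r_k\|_M\,\|s+M^{-1}Rs\|_M,\\
\|s+M^{-1}Rs\|_M^2&=\|s\|_M^2+2s^TRs+(Rs)^TM^{-1}Rs\le\|s\|_M^2+\|M^{-1}\|\,\|Rs\|^2 .
\end{aligned}$$

One finishes with $\|M^{-1}\|=1/\mu_m$, both estimates in (2), and division by $\|r_k\|_M$ when it is non-zero.

Both proofs use orthogonality once, expand one product, and use (2). Table 1 lists what each needs beyond that.

| ingredient | continuity argument, shortened | proof above |
|---|---|---|
| auxiliary vector | $s+M^{-1}Rs$ | $s-r_k$ |
| main inequality | Cauchy–Schwarz for the $M$-inner product | a real square is non-negative |
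| the inverse of $M$ and its norm | needed | not needed |
| division by the residual norm | needed | not needed |

TABLE 1. *Additional ingredients of the two proofs*

The saving comes from the term $-\|w\|_B^2$ in (10). Because of it, the right-hand side of (10) is a concave quadratic in $w$. Its maximum over $\mathbb R^n$ is attained at $w=-M^{-1}Rs$ and equals $\|s+M^{-1}Rs\|_M^2$, the quantity in the continuity argument. The theorem requires only an upper bound for this maximum, and (11) supplies one without locating the maximizer.

**3.2. Indefinite symmetric part.** The inner product and the inverse of $M$ are not used implicitly either. The same computation gives an additive estimate even when $M$ is singular or indefinite.

COROLLARY 3. *Let $x_k$ be an iterate of an orthogonalization method and let $B=Z_kA^{-1}$. Suppose that, for some $\mu>0$, the inequality $w^TBw\ge\mu\|w\|^2$ holds for all $w$ in the span of the $Aq_{k-i,k}$. Then every $s$ of the form (9) satisfies*

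$$r_k^TBr_k\le s^TBs+\frac{\|Rs\|^2}{\mu}. \tag{12}$$

*Proof.* Identity (10) uses only (3) and (4). Since $s^TRw=-(Rs)^Tw$, its last two terms sum to at most $2\|Rs\|\,\|w\|-\mu\|w\|^2\le\|Rs\|^2/\mu$. $\square$

**3.3. Sharpness.** The constant produced by (11) cannot be lowered as a function of $\rho(R)$ and $\mu_m$. Given $\mu>0$ and $\rho\ge0$, take $n=2$, $k=\sigma_1=1$, $A=I$, $b=0$ and

$$Z_1=\begin{pmatrix}\mu&\rho\\-\rho&\mu\end{pmatrix},\qquad \tilde x_1=\begin{pmatrix}0\\1\end{pmatrix},\qquad q_{0,1}=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\mu_m=\mu$ and $\rho(R)=\rho$. The competing residuals are $s=(\eta,1)^T$, and $\|s\|_B^2=\mu(1+\eta^2)$ has minimum $\mu$. Condition (4) gives $r_1=(\rho/\mu,1)^T$, so $\|r_1\|_B^2=\mu(1+\rho^2/\mu^2)$. Thus (5) and (6) hold with equality.

## 4. Conclusion.

The orthogonality condition allows the squared residual norm to be written as $(s-w)^TB(s+w)$. For symmetric $B$ this is a difference of two squares, and for general $B$ it contains one additional mixed term. When $B$ is positive real, absorbing that term into the negative square gives Weiss's convergence theorem with its sharp constant.
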